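# Exact Covariate-adjusted Group Sequential Comparisons of Survival Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopping boundaries for group sequential trials are computed from the canonical joint distribution. For covariate-adjusted comparisons of survival probabilities, this distribution has been justified only as a large sample limit. We show that it can be made to hold exactly. We construct statistics that, at the true treatment effect, have the canonical joint distribution for every sample size. Entry may be staggered, the dropout distribution is unknown, and no model relates survival to treatment or covariates. The statistics are computable from the data unless a risk set runs out before the time point of interest, in which case a worst case is taken. With any standard boundary, the type I error rate never exceeds its nominal value, and with suitable tuning it falls short of that value by less than any power of the sample size. Exactness has no first order cost. If the working model for survival is consistent, at any rate, the tests and repeated confidence intervals are semiparametric efficient at every analysis. The construction is a randomized recursion that extracts exactly independent normal increments from analyses that share patients.

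## 1 Introduction

A group sequential (**GS**) trial compares statistics $Z_1,\dots,Z_K$ with critical values at successive analyses. The usual methods for choosing these values assume the canonical joint distribution (Lan and DeMets, 1983; Jennison and Turnbull, 2000). Under the null hypothesis, this means that the $Z_k$ are jointly normal with mean zero and $\mathrm{Cov}(Z_k,Z_l)=(I_k/I_l)^{1/2}$ for $k\le l$, where $I_k$ is the information at analysis $k$. The type I error rate is controlled only as well as this assumption holds.

When hazards may be nonproportional, a natural treatment effect is the difference in survival probabilities (**SPs**) at a fixed time. Zhang, Logan and Martens (2024) proposed a covariate-adjusted GS test for this effect. They proved that its statistics are asymptotically canonical under a treatment-stratified Cox model, and examined its error rate in finite samples by simulation. The same limit holds for efficient estimators in general (Scharfstein, Tsiatis and Robins, 1997). It can also be obtained without a correct outcome model, by augmentation (Tsiatis and Davidian, 2022) or by orthogonalizing the sequence of estimators (Van Lancker, Betz and Rosenblum, 2022; Tsiatis and Davidian, 2025). These are all limit theorems, and none bounds the error rate of a trial of given size.

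Existing finite sample methods cover other situations.

- Permutation GS tests (Lin, Wei and DeMets, 1991; Mehta et al., 1994) require exchangeable arms. This fails when survival curves cross at the time of comparison.
- Inverse normal combination tests (Lehmacher and Wassmer, 1999) are exact when each stage supplies an exact p-value independent of the earlier data. Section 3 shows that this requirement is incompatible with efficiency under staggered entry.
- Fay, Brittain and Proschan (2013) and Fay, Mateja and Grieco (2026) give small sample methods for SPs at a single analysis without covariates.
- For a bounded mean at a single analysis, finite sample validity is known to be compatible with efficiency (Romano and Wolf, 2000; Ming et al., 2026).

To our knowledge, no GS comparison of SPs has combined finite sample validity with efficient use of covariates and of partly followed patients. This paper gives one. Theorem 1 shows that the canonical distribution itself can be attained at every sample size, so standard boundaries need no correction. Theorem 2 shows that the resulting procedure is asymptotically equivalent to the one based on efficient Wald statistics.

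Several ingredients are borrowed. The covariate corrections follow Robins and Rotnitzky (1992) and Lu and Tsiatis (2008). The linear standardization is the orthogonalization of Van Lancker et al. (2022). Each step of the recursion is a triangular transformation in the sense of Rosenblatt (1952). For one analysis, the recursion read backwards is a betting martingale (Waudby-Smith and Ramdas, 2024) that tracks a Gaussian conditional probability, an idea close to those of Koning and van Meer (2025) and Voráček and Orabona (2025). The new step is to couple the analyses so that the joint density is affine in the scores, while each coordinate uses only the data available at its own analysis.

Section 2 defines the procedure and states the two theorems. Section 3 examines a typical trial design, and Section 4 discusses limitations. The theorems are proved in the Supplementary Materials.

## 2 Methods

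### 2.1 Survival Data Notation

Arm $i=0,1$ has $n_i$ planned patients, and $n=n_0+n_1$. Patient $j$ of arm $i$ has calendar entry time $E_{ij}$, event time $T_{ij}>0$, dropout time $C_{ij}\in(0,\infty]$ and baseline covariates $W_{ij}$ in an arbitrary measurable space. Write $S_i(t)=P(T_{ij}>t)$. For a fixed $t_0>0$, the treatment effect is
$$\theta_0=S_1(t_0)-S_0(t_0).$$

Analyses take place at calendar times $u_1<\dots<u_K$. At analysis $k$ the censoring time is $D_{ijk}=\min\{C_{ij},(u_k-E_{ij})^+\}$, and the patient is enrolled if $D_{ijk}>0$. For enrolled patients we observe $W_{ij}$, $\min(T_{ij},D_{ijk})$ and $1\{T_{ij}\le D_{ijk}\}$. Put $G_{ik}(s)=P(D_{ijk}>s)$.

We assume the following.

1. The vectors $(E_{ij},T_{ij},C_{ij},W_{ij})$ are independent, and identically distributed within each arm.
2. The covariates have the same distribution in both arms, as under randomization.
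3. $(E_{ij},C_{ij})$ is independent of $(T_{ij},W_{ij})$.
4. $S_i$ is continuous on $[0,t_0]$ and $S_i(t_0)>0$.

All distributions are otherwise unknown. Entry and dropout may differ between arms.

### 2.2 Covariate-adjusted Survival Probabilities within Blocks

Before the trial, divide the patient indices into a pilot set and $B$ blocks. Each block has $m_i\ge1$ patients from arm $i$, and $m=m_0+m_1$. Indices are unrelated to the order of entry: each arriving patient receives a random unused index of his or her arm. Thus the pilot set and the blocks all accrue throughout the trial.

At analysis $k$, use the available pilot data to choose measurable functions $\mu_{ik}(s,w)\in[0,1]$. These are working predictions of $P(T_{ij}>t_0\mid T_{ij}\ge s,\,W_{ij}=w)$. They may come from the stratified Cox model of Zhang et al. (2024) or from any other method.

Fix a block $b$, an arm $i$ and an analysis $k$, and suppress these subscripts. Let $\hat S$ be the Kaplan–Meier estimator in this arm of the block, held constant after the largest observed time $T^*$. If nobody is enrolled, put $\hat S=1$ and $T^*=0$. Let $Y(s)$ be the number at risk at $s$, and let $\bar\mu(s)$ be the average of $\mu(s,W_j)$ over those at risk. Define
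$$
\tilde S_{ibk}=q\,\hat S(t_0)
+\sum_{j:\ 0<D_j<\min(T_j,t_0)}\frac{\hat S(D_j-)}{Y(D_j)}\{\mu(D_j,W_j)-\bar\mu(D_j)\}
+(\bar\mu^{\rm both}-\bar\mu^{\rm own}). \tag{1}
$$
Here $\bar\mu^{\rm both}$ averages $\mu(0,W)$ over all enrolled patients of the block, and $\bar\mu^{\rm own}$ averages it over those in arm $i$. The last term is zero if arm $i$ has no enrolled patient.

The factor $q$ equals 1 if $T^*\ge t_0$. Otherwise the risk set has run out, and $q\in[0,1]$ is an unknown whose true value is $S_i(t_0)/S_i(T^*)$. Let $\mathbf q$ collect these unknowns over blocks, arms and analyses, and let $\mathbf q_0$ be its true value. Risk sets grow with calendar time, so the probability that any unknown occurs is at most
$$
\beta=B\sum_{i=0}^1(1-y_i)^{m_i},\qquad y_i=P\{\min(T_{ij},D_{ij1})\ge t_0\}. \tag{2}
$$

The estimates from block $b$ form the vector $\xi_b=(\xi_{b1},\dots,\xi_{bK})^T$, where $\xi_{bk}=\tilde S_{1bk}-\tilde S_{0bk}$.

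### 2.3 Exact Group Sequential Test of Treatment Effect

Let $A$ be a lower triangular $K\times K$ matrix with positive diagonal, whose $k$th row is chosen from the pilot data available at analysis $k$. For a hypothesized effect $\theta\in[-1,1]$, define the scores and weights
$$\eta_b(\theta)=\sqrt m\,A(\xi_b-\theta\mathbf 1),\qquad \omega=A\mathbf 1 .$$
For efficiency, $A$ should make the covariance matrix of $\eta_b$ close to the identity. Exactness does not depend on this choice.

Choose constants $R>0$ and $r\ge0$, and put
$$
L_k=\sqrt m\,(6+2\log m)\sum_{l\le k}|A_{kl}|,\qquad
\epsilon_{bk}=\min\Big\{\frac1{\sqrt{b+r}},\ \frac1{2k(k+1)RL_k}\Big\},\qquad
c_{bk}=\epsilon_{bk}\,\eta_{bk}(\theta).
$$
Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let
$$h(x)=x\,1\{|x|\le R\},\qquad \kappa(x)=\{\phi(x)-\phi(R)\}^+ .$$

Draw $X_{01},\dots,X_{0K}$ as independent standard normal variables, independently of the trial. At analysis $k$, pass through the blocks $b=1,\dots,B$ and define $X_{bk}$ by
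$$
\Phi(X_{bk})-\frac{c_{bk}\,\kappa(X_{bk})}{1+\sum_{l<k}c_{bl}\,h(X_{bl})}=\Phi(X_{b-1,k}). \tag{3}
$$
The left side is a continuous, strictly increasing distribution function of $X_{bk}$ (Section 5), so the solution is unique. Only data available at analysis $k$ are used. The test statistics and information levels are
$$
Z_k(\theta,\mathbf q)=\frac{\sum_{l\le k}\omega_lX_{Bl}}{(\sum_{l\le k}\omega_l^2)^{1/2}},\qquad I_k=mB\sum_{l\le k}\omega_l^2 .
$$

**Theorem 1.** *Suppose Assumptions 1–4 hold. The sample size, block sizes, working predictions, $A$, $R$ and $r$ are arbitrary. At $(\theta,\mathbf q)=(\theta_0,\mathbf q_0)$, and conditionally on the pilot data, $X_{B1},\dots,X_{BK}$ are independent standard normal variables. Hence $Z_1,\dots,Z_K$ are jointly normal with mean zero and*
$$\mathrm{Cov}(Z_k,Z_l)=(I_k/I_l)^{1/2},\qquad k\le l .$$

The recursion does not involve $K$, and the theorem is conditional on the pilot data. The number and timing of the analyses can therefore be chosen from the accruing pilot data.

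Let $z_1,\dots,z_K$ be any critical values determined by the pilot data, for example by applying an error spending function to the $I_k$. Under the canonical distribution, let $\alpha_k$ be the probability that $|Z_l|\ge z_l$ for some $l\le k$, and let $\alpha_k^+$ be the probability that $Z_l\ge z_l$ for some $l\le k$. Define repeated confidence limits, with $\theta$ ranging over $[-1,1]$, by
$$
\underline\theta_k=\inf\{\theta: Z_k(\theta,\mathbf q)<z_k\text{ for some }\mathbf q\},\qquad
\overline\theta_k=\sup\{\theta: Z_k(\theta,\mathbf q)>-z_k\text{ for some }\mathbf q\}.
$$

**Corollary 1.** *Under Assumptions 1–4, the following hold conditionally on the pilot data.*

*(a) Reject $H_0:\theta_0=0$ at the first analysis $k$ at which $|Z_k(0,\mathbf q)|\ge z_k$ for all $\mathbf q$. Under $H_0$, the probability of rejection by analysis $k$ lies in $[\alpha_k-\beta,\ \alpha_k]$.*

*(b) With probability at least $1-\alpha_k$, we have $\underline\theta_l\le\theta_0\le\overline\theta_l$ for all $l\le k$.*

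*(c) For any margin $\delta$, reject $\theta_0\le\delta$ when $\underline\theta_k>\delta$. Throughout this composite null hypothesis, the probability of rejection by analysis $k$ is at most $\alpha_k^+$.*

### 2.4 Efficiency

Let $n\to\infty$ with $n_i/n\to\rho_i$, and suppose the working predictions converge to limits $\mu^*_{ik}$, which need not be correct. Put
$$\nu^*_{ik}(s)=E\{\mu^*_{ik}(s,W_{ij})\mid T_{ij}\ge s\},\qquad \Delta_k(w)=\mu^*_{1k}(0,w)-\mu^*_{0k}(0,w),\qquad g_k=\sum_i\rho_iG_{ik}(0).$$
Let $\Lambda_i=-\log S_i$ and $\Lambda^C_{ik}=-\log\{G_{ik}/G_{ik}(0)\}$. For a patient of arm $i$ at analysis $k$, define the event and censoring martingales
$$
M(s)=1\{T\le s\wedge D\}-\Lambda_i(s\wedge T\wedge D),\qquad
M^C(s)=1\{0<D\le s,\ D<T\}-\Lambda^C_{ik}(s\wedge T\wedge D).
$$
The augmented Kaplan–Meier difference has influence function
$$
\begin{aligned}
\varphi_{ik}={}&(2i-1)\Big[-\int_0^{t_0}\frac{S_i(t_0)}{S_i(s)G_{ik}(s)}\,dM(s)
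+\int_0^{t_0}\frac{\mu^*_{ik}(s,W)-\nu^*_{ik}(s)}{G_{ik}(s)}\,dM^C(s)\\
&\qquad\qquad-1\{D>0\}\frac{\mu^*_{ik}(0,W)-\nu^*_{ik}(0)}{G_{ik}(0)}\Big]
+\rho_i1\{D>0\}\frac{\Delta_k(W)-E\Delta_k(W)}{g_k}.
\end{aligned} \tag{4}
$$
Let $\varphi_i(j)$ be the vector $(\varphi_{i1},\dots,\varphi_{iK})^T$ evaluated at patient $j$. Using all $n$ patients, set
$$\Psi=\sqrt n\sum_i n_i^{-1}\sum_{j=1}^{n_i}\varphi_i(j),\qquad \Sigma=\sum_i\rho_i^{-1}\mathrm{Var}(\varphi_i).$$
A subscript $[k]$ denotes restriction to the first $k$ coordinates. The best linear combination of the first $k$ augmented estimators has information $n\mathcal I_k$ and linear approximation $\tilde\theta_k$, where
$$
\mathcal I_k=\mathbf 1^T\Sigma_{[k]}^{-1}\mathbf 1,\qquad
\tilde\theta_k=\theta_0+n^{-1/2}\,\mathcal I_k^{-1}\,\mathbf 1^T\Sigma_{[k]}^{-1}\Psi_{[k]} .
$$

Conditions (A)–(D) of Section 6 require that the pilot fraction vanish, that the block size grow slowly, that follow-up to $t_0$ be possible at the first analysis, and that the pilot estimates converge. No rate of convergence is required.

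**Theorem 2.** *Suppose Assumptions 1–4 and Conditions (A)–(D) hold.*

*(a) We have $\beta=o(n^{-a})$ for every $a>0$. For each fixed $t_1$, uniformly in $|\theta-\theta_0|\le t_1n^{-1/2}$ and in $\mathbf q$,*
$$Z_k(\theta,\mathbf q)=\sqrt{n\mathcal I_k}\,(\tilde\theta_k-\theta)+o_p(1).$$
*Also $I_k/n\to\mathcal I_k$ in probability. If $z_k=O_p(1)$, then $\underline\theta_k$ and $\overline\theta_k$ equal $\tilde\theta_k\mp z_k(n\mathcal I_k)^{-1/2}+o_p(n^{-1/2})$.*

*(b) Suppose also that $T_{ij}$ has a conditional hazard $\lambda_i(s\mid w)$, integrable on $[0,t_0]$, and that $\mu^*_{ik}(s,w)=S_i(t_0\mid w)/S_i(s\mid w)$. Then $\tilde\theta_k=\theta_0+n^{-1/2}\Psi_k$, and*
$$
\mathcal I_k^{-1}=\sum_{i=0}^1\frac1{\rho_i}\int_0^{t_0}\frac{dv_i(s)}{G_{ik}(s)}+\frac{\mathrm{Var}\{S_1(t_0\mid W)-S_0(t_0\mid W)\}}{g_k}, \tag{5}
$$
*where $dv_i(s)=E\{S_i(t_0\mid W)^2\lambda_i(s\mid W)/S_i(s\mid W)\}\,ds$. This is the semiparametric variance bound for the data of all $n$ patients at analysis $k$.*

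The $o_p$ statements persist under contiguous alternatives. With critical values that converge, the exact test therefore has the same limiting local power and stopping distribution as the efficient GS Wald test. If the working model is wrong, the test remains exact and matches the orthogonalized augmented test.

## 3 Example

Consider the schedule of the BMT CTN 1101 trial as re-analyzed by Zhang et al. (2024). Enrollment lasts six years, $t_0=2$, and analyses are annual from year 3 to year 8. Idealize accrual as uniform and ignore dropout, so that $G_{ik}(s)=\min\{1,(u_k-s)/6\}$ on $[0,2]$. At the first analysis about half of the patients are enrolled, but only a sixth entered at least two years earlier. Most enrolled patients may therefore contribute new information to the second analysis as well.

In the setting of Theorem 2(b), the limiting matrix $A$ gives the usual score increments
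$$
\eta_{bk}=\sqrt m\ \frac{\mathcal I_k(\xi_{bk}-\theta)-\mathcal I_{k-1}(\xi_{b,k-1}-\theta)}{(\mathcal I_k-\mathcal I_{k-1})^{1/2}},\qquad \mathcal I_0=0 .
$$
These become uncorrelated in the limit but need not be so in finite samples. Without the denominator in (3), the law of the $X_{Bk}$ would involve their unknown mixed moments. The denominator removes those moments exactly.

One might hope to obtain exactness more simply, from a second stage statistic that is independent of the first stage data. This cannot reproduce the efficient test.

**Proposition 1.** *In the setting of Theorem 2(b), suppose that for some $i$ the ratio $G_{i1}/G_{i2}$ is not $v_i$-almost everywhere constant. Then no sequence of random variables that is independent of the data at analysis 1 equals the efficient score increment $\mathcal I_2\Psi_2-\mathcal I_1\Psi_1$ up to $o_p(1)$.*

In this example $G_{i1}/G_{i2}=(3-s)/(4-s)$, so the proposition applies whenever events can occur before $t_0$.

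## 4 Discussion

The canonical joint distribution can be attained in finite samples for covariate-adjusted comparisons of SPs, with no outcome model and no first order loss of information. The recursion itself uses little about survival data. It is exact whenever independent blocks supply bounded, unbiased estimates of a common parameter at each analysis, however those estimates depend on one another.

The results have four limitations.

First, the statistics are randomized through the allocation to blocks and through $X_0$, so the seed should be fixed in the protocol. Theorem 2 shows that its influence vanishes in large samples.

Second, the error guarantees hold at every sample size, but the efficiency statement is asymptotic. The tuning in Condition (A) was chosen to keep the proof short. We have not studied power numerically, and the loss may be substantial in small trials.

Third, dropout is assumed independent of the covariates within each arm, which a Cox model analysis does not need. The bound (5) is the model-free bound, and an estimator that relies on a correct Cox model can have a smaller variance.

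Fourth, $X_{Bk}$ is independent of the earlier statistics, but by Proposition 1 it cannot in general be independent of all the earlier data. Theorem 1 therefore does not justify design changes based on arbitrary interim information.

## Supplementary Materials

## 5 Proof of Theorem 1

Throughout this section we condition on the complete pilot data. The blocks are then independent and identically distributed, and $\mu_{ik}$, $A$ and $\epsilon_{bk}$ are nonrandom.

**Unbiasedness of the block estimates**

**Lemma 1.** *For all $\theta$ and $\mathbf q$, $|\eta_{bk}(\theta)|\le L_k$. At $\mathbf q=\mathbf q_0$, $E\xi_{bk}=\theta_0$.*

*Proof.* The first term of (1) lies in $[0,1]$ and the third in $[-1,1]$. In the second term, the $l$th censored patient counted from the end has $Y(D_j)\ge l$. That term is therefore at most $1+\log m$ in absolute value. Hence $|\xi_{bk}-\theta|\le6+2\log m$, which gives the bound.

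At the true $q$, the first term of (1) is $S_i(t_0)\hat S(t_0\wedge T^*)/S_i(t_0\wedge T^*)$. The standard Kaplan–Meier identity (Fleming and Harrington, 1991, Theorem 3.2.3), applied at $t_0\wedge T^*$, gives
$$
q\,\hat S(t_0)-S_i(t_0)=-\sum_j\int_0^{t_0}\frac{S_i(t_0)}{S_i(s)}\,\frac{\hat S(s-)1\{Y(s)>0\}}{Y(s)}\,dM_j(s). \tag{6}
$$
In the filtration that omits the covariates, the $M_j$ are martingales and the integrand is bounded and predictable. So (6) has mean zero.

For the second term, condition on all censoring times in the block. Fix $j$ with $s=D_j\in(0,t_0)$, and note that $T_j\ne s$ almost surely. Condition further on the events observed before $s$, without the covariates. This fixes $\hat S(s-)$ and the risk set at $s$. By Assumption 3, the covariates of those at risk are then independent draws from the law of $W$ given $T\ge s$. If $j$ is at risk, $\mu(s,W_j)-\bar\mu(s)$ has conditional mean zero. Otherwise $j$ contributes nothing.

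Given the censoring times, the covariates of the enrolled patients are independent and identically distributed across both arms. So the third term also has mean zero. ∎

**Invariance of the normal distribution**

Fix a vector $c$ with $R\sum_k|c_k|\le1/2$, and put $d_k(x)=1+\sum_{l\le k}c_lh(x_l)$, which lies in $[1/2,3/2]$. Since $\int h\phi=0$, the function
$$f_c(x)=\Big\{1+\sum_{k=1}^Kc_kh(x_k)\Big\}\prod_{k=1}^K\phi(x_k)$$
is a probability density, and its first $k$ coordinates have density $d_k(x)\prod_{l\le k}\phi(x_l)$. The conditional density of $x_k$ given the earlier coordinates is $\phi(x_k)d_k(x)/d_{k-1}(x)>0$. Since $\int_{-\infty}^xh\phi=-\kappa(x)$, the conditional distribution function is
$$\Phi(x_k)-c_k\kappa(x_k)/d_{k-1}(x).$$
With $c=c_b$, this is the left side of (3). Lemma 1 and the definition of $\epsilon_{bk}$ give $R\sum_k|c_{bk}|\le\sum_k\{2k(k+1)\}^{-1}\le1/2$, as required.

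Now take $(\theta,\mathbf q)=(\theta_0,\mathbf q_0)$, and suppose that $X_{b-1}=(X_{b-1,1},\dots,X_{b-1,K})^T$ is standard normal. It is a function of $X_0$ and blocks $1,\dots,b-1$, so it is independent of $c_b$. Given $c_b$, equation (3) applies the successive conditional quantile functions of $f_{c_b}$ to the independent uniform variables $\Phi(X_{b-1,k})$. Thus $X_b$ has conditional density $f_{c_b}$.

The map $c\mapsto f_c$ is affine, and $Ec_b=0$ by Lemma 1. The unconditional density of $X_b$ is therefore $Ef_{c_b}=f_0$, the standard normal density. By induction $X_B$ is standard normal. The covariance of the $Z_k$ follows from their definition. ∎

**Proof of Corollary 1**

Each of the following events implies $|Z_l(\theta_0,\mathbf q_0)|\ge z_l$: a false rejection at analysis $l$ in (a), the event $\underline\theta_l>\theta_0$, and the event $\overline\theta_l<\theta_0$. The event $\underline\theta_l>\theta_0$ implies more precisely that $Z_l(\theta_0,\mathbf q_0)\ge z_l$. Theorem 1 now gives (b), (c) and the upper bound in (a).

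Outside an event of probability at most $\beta$ there are no unknowns $\mathbf q$. Rejection in (a) is then equivalent to a boundary crossing by $Z_l(\theta_0,\mathbf q_0)$. This gives the lower bound. ∎

## 6 Proofs of Theorem 2 and Proposition 1

**Regularity conditions**

The patient distributions, $K$ and $u_1,\dots,u_K$ are fixed as $n\to\infty$.

(A) Both $n_i/n$ and $m_i/m$ tend to $\rho_i\in(0,1)$, and $mB/n\to1$. Also $m/\log n\to\infty$, $\log m=o(\log n)$, $R=\log n$ and $r=\sqrt B$.

(B) Each $G_{ik}$ is continuous on $[0,t_0]$, and $G_{i1}(t_0)>0$.

(C) There are nonrandom measurable $\mu^*_{ik}$ with values in $[0,1]$ such that, for each $s\in[0,t_0]$, $\int\{\mu_{ik}(s,w)-\mu^*_{ik}(s,w)\}^2dP_W(w)\to0$ in probability.

(D) $\Sigma$ is nonsingular and $A\to A^*$ in probability, where $A^*$ is the inverse of the lower triangular Cholesky factor of $\Sigma$.

Row $k$ of $A^*$ depends only on $\Sigma_{[k]}$, so it can be estimated at analysis $k$. For example, fit $\mu$ on half of the pilot set, divide the other half into a growing number of blocks, and take the sample covariance of their vectors $\sqrt m\,\xi_b$. Lemma 2 and the boundedness of (4) show that this is consistent for $\Sigma$.

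By (B), $y_i>0$. Hence (2) and (A) give $\beta=o(n^{-a})$ for every $a$, and it suffices from now on to work at $\mathbf q=\mathbf q_0$.

**Linear approximation of the block estimates**

**Lemma 2.** *Write*
$$\sqrt m\,(\xi_b-\theta_0\mathbf 1)=\sqrt m\sum_im_i^{-1}\sum_{j\in\text{block }b}\varphi_i(j)+e_b .$$
*Given the pilot data, the $e_b$ are independent and identically distributed with mean zero, and $E(|e_b|^2\mid\text{pilot})\to0$ in probability.*

*Proof.* The mean is zero by Lemma 1. Expression (4) is affine in $\mu^*$, its denominators are bounded away from zero, and $\Lambda^C_{ik}(t_0)<\infty$. By (C), the martingale isometry and bounded convergence, replacing $\mu^*$ by $\mu$ and $\rho_i$ by $m_i/m$ changes (4) by $o_p(1)$ in conditional mean square. It therefore suffices to compare (1) with this modified version of (4), uniformly over functions $\mu$ with values in $[0,1]$.

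Fix $i$ and $k$, write $G=G_{ik}$, and let $\nu(s)=E\{\mu(s,W)\mid T\ge s\}$. Put
$$\gamma(s)=\frac{m_i\hat S(s-)1\{Y(s)>0\}}{Y(s)}-\frac1{G(s)},\qquad \psi(s)=E\{Y(s)\gamma(s)^2\}/m_i .$$
The variable $Y(s)$ is binomial with success probability $S_i(s)G(s)\ge y_i$. By consistency of the Kaplan–Meier estimator, $Y\gamma^2/m_i\to0$ in probability for each $s$. Moreover
$$\frac{Y\gamma^2}{m_i}\le\frac{2m_i1\{Y>0\}}{Y}+\frac2{G^2},\qquad
E\Big(\frac{m_i1\{Y>0\}}{Y}\Big)^2\le E\frac{6m_i^2}{(Y+1)(Y+2)}\le\frac6{y_i^2}.$$
So $\psi$ is uniformly bounded and tends to zero pointwise.

By (6), the error in linearizing the first term of (1) has second moment at most $m_i^{-1}\int_0^{t_0}\psi\,d\Lambda_i=o(1/m)$.

The deviations $\mu(s,W_j)-\bar\mu(s)$ sum to zero over the risk set. The second term of (1) therefore equals
$$m_i^{-1}\sum_j\int_0^{t_0}\{\gamma(s)+1/G(s)\}\{\mu(s,W_j)-\bar\mu(s)\}\,dM_j^C(s).$$
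By Assumption 3, the $M_j^C$ are orthogonal martingales in the filtration that includes the covariates. Also $E\{Y(\bar\mu-\nu)^2\}\le1$. Replacing the integrand by $\{\mu(s,W_j)-\nu(s)\}/G(s)$ thus causes an error with second moment at most
$$\frac2{m_i}\int_0^{t_0}\Big\{\psi+\frac1{m_iG^2}\Big\}\,d\Lambda^C_{ik}=o(1/m).$$

The third term of (1) is a difference of two averages of $\mu(0,W)-\nu(0)$. Each is taken over a random number $N$ of enrolled patients, independent of the covariates, with $EN$ of order $m$. Except with probability exponentially small in $m$, both counts are at least half their means. On that event, replacing the divisor $N$ by $EN$ causes a mean square error of at most $2\,\mathrm{Var}(N)/(EN)^3=O(m^{-2})$. The complementary event contributes $o(1/m)$, since all terms are bounded.

Subtracting arm 0 from arm 1 gives the four terms of (4). ∎

Write $\eta_b=\eta_b(\theta_0)$ and $\Omega=\mathrm{Var}(\eta_b\mid\text{pilot})$. Lemma 2, Condition (D) and the vanishing pilot fraction give
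$$
\Omega\to\mathrm{Id}\ \text{ in probability},\qquad B^{-1/2}\sum_{b=1}^B\eta_b=A^*\Psi+o_p(1). \tag{7}
$$

**Expansion of the recursion**

Put $t=\sqrt{mB}\,(\theta_0-\theta)$ and $\omega^*=A^*\mathbf 1$. The scores at $\theta$ are $\zeta_b=\eta_b+t\omega/\sqrt B$. Below, $|\cdot|$ denotes the largest absolute entry of a vector or matrix. Let $c_0=1/(4|\omega^*|)$.

**Lemma 3.** *(i) Uniformly in $|t|\le c_0R$,*
$$X_B=B^{-1/2}\sum_b\eta_b+t\omega^*+(1+|t|)\,o_p(1).$$
*(ii) There is a constant $c_1>0$ such that, with probability tending to one, $\mathrm{sign}(t)Z_k\ge c_1R$ for all $k$ and all $\theta\in[-1,1]$ with $|t|\ge c_0R$.*

*Proof.* Choose $\delta_n\to0$ so that $|A-A^*|+|\Omega-\mathrm{Id}|\le\delta_n$ with probability tending to one. Condition on pilot data with this property. Then $L=\max_kL_k$ and $R$ are $n^{o(1)}$, while $B=n^{1-o(1)}$. Put $a_b=b+r$. Since $a_b\ge\sqrt B$, we have $\epsilon_{bk}=a_b^{-1/2}$ for all $b$ and $k$ when $n$ is large.

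*Step 1: a good event.* Let $\ell=\lceil B^{1/8}\rceil$. Consider the event on which

- $|X_0|\le\sqrt R$;
- $|\sum_{i\le b}\eta_i|\le R^{3/4}\sqrt{a_b}$ for all $b$;
- every sum of $\eta_i\eta_i^T-\Omega$ over at most $\ell$ consecutive blocks has size at most $L^2\sqrt\ell\,\log n$.

We use the Hájek–Rényi (1955) inequality: for independent centered real variables $U_i$ and positive nonincreasing $\pi_b$,
$$P\Big(\max_b\pi_b\Big|\sum_{i\le b}U_i\Big|\ge x\Big)\le x^{-2}\sum_b\pi_b^2\,\mathrm{Var}(U_b).$$
It shows that the second requirement fails with probability $O(R^{-3/2}\log B)\to0$. The third fails with probability tending to zero by Hoeffding's inequality and a union bound.

The good event does not depend on $\theta$, and we work on it from now on. All remainders are uniform in $\theta$ and in the block indices. We write $\tilde O(x)$ for a quantity bounded by $x\,n^{o(1)}$.

*Step 2: one update.* The map from $X_{b-1,k}$ to $X_{bk}$ is increasing and fixes $\pm R$. Hence $|X_b|<R$ and $h(X_{bk})=X_{bk}$ for all $b$ and $k$.

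Put $x=X_{bk}$ and $F(y)=\Phi^{-1}\{\Phi(x)-y\phi(x)\}$. Equation (3) says that $X_{b-1,k}=F(y)$, where
$$y=\frac{c_{bk}\{1-\phi(R)/\phi(x)\}}{1+\sum_{l<k}c_{bl}X_{bl}}=\tilde O(a_b^{-1/2}).$$
Differentiation gives $F'=-\exp\{(F^2-x^2)/2\}$, $F''=F(F')^2$ and $F'''=(1+2F^2)(F')^3$. As long as $|F-x|\le1/R$, we have $|F'|\le e^{3/2}<5$. So this bound holds for all $|y|\le1/(5R)$, and in that range
$$F(y)=x-y+xy^2/2+O(R^2|y|^3).$$
In particular,
$$X_b-X_{b-1}=\tilde O(a_b^{-1/2})=o(1). \tag{8}$$

If $|X_{bk}|\le R/2$, then $\phi(R)/\phi(x)\le e^{-3R^2/8}$, which is smaller than any power of $n$. Expanding $y$ and using (8), we obtain
$$X_{bk}-X_{b-1,k}=c_{bk}-c_{bk}\sum_{l<k}c_{bl}X_{b-1,l}-\tfrac12c_{bk}^2X_{b-1,k}+\tilde O(a_b^{-3/2}).$$
Let $\mathcal L$ map a matrix to its strictly lower triangle plus half its diagonal, and put $V_b=\sqrt{a_b}\,X_b$. Since $c_b=\zeta_b/\sqrt{a_b}$ and $\sqrt{a_b}-\sqrt{a_{b-1}}=\tfrac12a_b^{-1/2}+O(a_b^{-3/2})$, the last display becomes
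$$
V_{bk}-V_{b-1,k}=\zeta_{bk}-a_b^{-1/2}\big[\mathcal L(\zeta_b\zeta_b^T-\mathrm{Id})X_{b-1}\big]_k+\tilde O(1/a_b). \tag{9}
$$

*Step 3: summation.* Suppose $|X_{ik}|\le R/2$ for $b'<i\le b$. Sum (9) over these $i$, using
$$\zeta_i\zeta_i^T-\mathrm{Id}=(\eta_i\eta_i^T-\Omega)+(\Omega-\mathrm{Id})+\tilde O(|t|/\sqrt B).$$

To treat the first part, cut the range into consecutive windows of length $\ell$, the last possibly shorter. By (8), $a_i^{-1/2}X_{i-1}$ differs from its value at the start of its window by $\tilde O(\ell/a_i)$. Freezing it at that value causes a total error of $\tilde O(\ell)$. By Step 1, the frozen sum is $\tilde O\{\sqrt\ell\,(r^{-1/2}+\sqrt{a_b}/\ell)\}$. Both quantities are $o(\sqrt{a_b})$, because $\sqrt{a_b}\ge B^{1/4}$. So is the sum of the remainders in (9).

The third part contributes $\tilde O(B^{-1/4})\,|t|(b-b')/\sqrt B$. Therefore
$$
V_{bk}-V_{b'k}=\sum_{b'<i\le b}\eta_{ik}+\frac{t(b-b')}{\sqrt B}\{\omega_k^*+o(1)\}
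+O(\delta_n)\sum_{i\le b}a_i^{-1/2}|X_{i-1}|+o(\sqrt{a_b}). \tag{10}
$$
Using $|X_i|<R$ and Step 1 gives the cruder form
$$
V_{bk}-V_{b'k}=\frac{t(b-b')}{\sqrt B}\{\omega_k^*+o(1)\}+o(R\sqrt{a_b}). \tag{11}
$$

*Step 4: proof of (i).* Let $|t|\le c_0R$. If $|X_i|\le R/3$ for all $i<b$, then $|X_b|\le R/2$ by (8). Then (11) with $b'=0$ gives $|X_b|\le R/4+o(R)\le R/3$. By induction, (10) holds with $b'=0$ for all $b$ and $k$.

Put $\bar V=\max_{0\le b\le B}a_b^{-1/4}|V_b|$. Then $\sum_{i\le b}a_i^{-1/2}|X_{i-1}|\le5a_b^{1/4}\bar V$. The Hájek–Rényi inequality gives $\max_ba_b^{-1/4}|\sum_{i\le b}\eta_i|=O_p(B^{1/4})$. Hence (10) yields
$$\bar V\le(1+|t|)\,O_p(B^{1/4})+O(\delta_n)\bar V,$$
so $\bar V=(1+|t|)O_p(B^{1/4})$. Insert this in (10) with $b=B$, and divide by $\sqrt{a_B}\sim\sqrt B$. Since $V_0/\sqrt B\to0$, this proves (i).

*Step 5: proof of (ii).* Let $t\ge c_0R$; the other case is symmetric. Suppose first that $\omega_k^*>0$. Let $b'$ be the last index with $X_{b'k}>R/3$, or $b'=0$ if there is none.

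For $b>b'$ we have $X_{bk}\le R/3$. If $X_{ik}\ge-R/3$ for $b'\le i<b$, then (8) shows that (11) applies on $(b',b]$, and (11) gives $X_{bk}\ge-o(R)$. By induction, (11) applies on $(b',B]$. With $p=b'/B$, it gives
$$X_{Bk}\ge R\{\sqrt p/3+c_0\omega_k^*(1-p)-o(1)\}\ge R\{\min(1/3,\,c_0\omega_k^*)-o(1)\}.$$

If $\omega_k^*<0$, the same argument applies to $-X_{bk}$. If $\omega_k^*=0$, then $\omega_kX_{Bk}=o(R)$. Thus every term $\omega_lX_{Bl}$ is at least $-o(R)$. Since $\omega_1^*>0$, the first term is at least a fixed positive multiple of $R$. This proves (ii). ∎

**Proof of Theorem 2(a)**

Since $A^*$ is lower triangular, $(A^*_{[k]})^TA^*_{[k]}=\Sigma_{[k]}^{-1}$. Therefore
$$\sum_{l\le k}\omega_l^{*2}=\mathcal I_k,\qquad \sum_{l\le k}\omega_l^*(A^*\Psi)_l=\mathbf 1^T\Sigma_{[k]}^{-1}\Psi_{[k]} .$$
The first identity gives $I_k/n\to\mathcal I_k$. By (7) and Lemma 3(i), uniformly in $|t|\le c_0R$,
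$$Z_k=\sqrt{n\mathcal I_k}\,(\tilde\theta_k-\theta)+(1+|t|)\,o_p(1).$$
This proves the expansion of $Z_k$.

Together with Lemma 3(ii), it also gives the following for every $\varepsilon>0$, with probability tending to one. We have $Z_k>z_k$ for all $\theta$ more than $\varepsilon n^{-1/2}$ below $\tilde\theta_k-z_k(n\mathcal I_k)^{-1/2}$, and $Z_k<z_k$ for all $\theta$ more than $\varepsilon n^{-1/2}$ above that point. Since $|\theta_0|<1$, this is the expansion of $\underline\theta_k$. The upper limit is treated in the same way. ∎

**Proof of Theorem 2(b)**

Now $\nu^*_{ik}(s)=S_i(t_0)/S_i(s)$, and $\Delta_k(w)=\Delta(w)=S_1(t_0\mid w)-S_0(t_0\mid w)$. For a patient of arm $i$, put
$$H(s)=1\{T>s\}\mu^*(s,W),\qquad H^0(s)=1\{T>s\}\nu^*(s),\qquad Q_k(s)=1\{D_k>s\}/G_{ik}(s).$$
Given $(W,E,C)$, the process $H$ is a martingale, and its expected predictable variation is $v_i$. Integration by parts gives
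$$H(t_0)Q_k(t_0)=H(0)Q_k(0)+\int_0^{t_0}Q_k\,dH-\int_0^{t_0}\frac{\mu^*(s,W)}{G_{ik}(s)}\,dM^C(s).$$
The same identity holds with $H^0$ and $\nu^*$ in place of $H$ and $\mu^*$, and $H(t_0)=H^0(t_0)$. The first integral term in (4), with its minus sign, is $\int Q_k\,dH^0$. Subtracting the two identities therefore reduces (4) to
$$
\varphi_{ik}=(2i-1)\int_0^{t_0}Q_k\,dH+\rho_i1\{D_k>0\}\frac{\Delta(W)-\theta_0}{g_k}. \tag{12}
$$

Terms of the two kinds in (12) are uncorrelated, also across analyses. For $k\le l$ we have $D_k\le D_l$, so $E\{Q_k(s)Q_l(s)\}=1/G_{il}(s)$. It follows that $\Sigma_{kl}$ equals the right side of (5) at index $l$. Thus the last column of $\Sigma_{[k]}$ is $\Sigma_{kk}\mathbf 1$. This gives $\mathcal I_k^{-1}=\Sigma_{kk}$ and $\tilde\theta_k=\theta_0+n^{-1/2}\Psi_k$.

It remains to identify the variance bound, as in Robins and Rotnitzky (1992). The likelihood at analysis $k$ factors into parts for the covariate law, the conditional hazards, and entry and dropout. Let $M^W$ be the observed event martingale given $W$, so that $\int Q_k\,dH=-\int(\mu^*/G_{ik})\,dM^W$. Take inner products with arm $i$ weighted by $\rho_i$, and consider $\varphi_{ik}/\rho_i$.

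- A relative change $f(s,W)$ in the hazard of arm $i$ has score $\int f\,dM^W$. Its inner product with $\varphi_{ik}/\rho_i$ is $-(2i-1)E\{S_i(t_0\mid W)\int_0^{t_0}f\lambda_i\,ds\}$.
- A centered relative change $f(W)$ in the covariate law has score $1\{D_k>0\}f(W)$ in both arms. The inner product is $E\{\Delta(W)f(W)\}$.
- Scores for entry and dropout are orthogonal to these two kinds of score.

In each case the inner product is the derivative of $\theta_0$, so $\varphi_{ik}/\rho_i$ is a gradient. By (12) it is itself a sum of scores of the first two kinds. It is therefore the efficient influence function, and its variance is $\Sigma_{kk}$. ∎

**Proof of Proposition 1**

Let $f=\mathcal I_2/G_{i2}-\mathcal I_1/G_{i1}$. This function is bounded, and by hypothesis it is not $v_i$-almost everywhere zero. The variable
$$J=\sqrt n\,n_i^{-1}\sum_j\int_0^{t_0}f\,Q_{1,j}\,dH_j$$
is a function of the data at analysis 1. By (12) and the central limit theorem, $J$ and $\mathcal I_2\Psi_2-\mathcal I_1\Psi_1$ have a joint normal limit with covariance
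$$(2i-1)\rho_i^{-1}\int_0^{t_0}f^2\,dv_i\ne0 .$$
A sequence as in the proposition would have the same joint limit with $J$ while being independent of $J$. This is impossible, since weak limits preserve independence. ∎
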